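\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Equilibrium Uniqueness in a Game Theoretic Model of Bypassing at Traffic Diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Late lane changes are a source of delay at traffic diverges. Mehr, Li, and Horowitz modeled them as a Wardrop equilibrium at a diverge with two exits, and proved that the equilibrium is unique under two conditions on the cost coefficients. Their proof bounds the slopes of the best responses in an auxiliary game. We give a direct proof that takes a few lines of algebra. When bypassing carries an extra cost, vehicles bypass toward at most one exit, and this leaves a single quadratic in one variable. The proof needs only the second of the two original conditions, and under that condition it gives the equilibrium in closed form. Assuming that bypassing toward either exit carries an extra cost, we also determine exactly which coefficients make the equilibrium unique for every demand.
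\end{abstract}

\section{Introduction}\label{sec:intro}

A driver approaching a fork may join the lane for the intended exit early, or may \emph{bypass} by staying in the other lane and cutting in at the last moment. Bypassing delays other drivers, so the best choice for each depends on the choices of the rest. An equilibrium model of this interaction gives a definite prediction only if its equilibrium is unique. Two lines of earlier work bear on this question: uniqueness results for general traffic networks, and models of lane choice at particular junctions.

In the first line, the equilibrium notion is due to Wardrop~\cite{wardrop}. For asymmetric costs, Braess and Koch~\cite{braess} gave an existence theorem, and Smith~\cite{smith} and Dafermos~\cite{dafermos} obtained uniqueness from strict or strong monotonicity of the cost map. Milchtaich~\cite{milchtaich} and Konishi~\cite{konishi} studied uniqueness for heterogeneous users on parallel routes.

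In the second line, Mehr, Li, and Horowitz~\cite{mlh} introduced the model considered here. Their main result~\cite[Theorem~1]{mlh} gives two conditions on the cost coefficients under which the equilibrium is unique. To prove it, they construct a two player game whose costs are squared cost differences, and identify its Nash equilibria with the Wardrop equilibria by a case analysis. They then bound the slopes of the best responses by implicit differentiation and count the fixed points of their composition. This is the only proof of the theorem that we know.\footnote{We refer throughout to the arXiv version~\cite{mlh}. We have not been able to consult the later journal article~\cite{mlhjournal}.} The same method was applied to a diverge with a bifurcating lane in~\cite{lmh}. More recently, Wang, He, and Li~\cite{whl} proved uniqueness in a related model of weaving ramps, in which only one class of vehicles has a choice of lane.

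In this paper, we prove the theorem of~\cite{mlh} directly from the equilibrium conditions. A bypassing vehicle pays the cost of the other lane plus a surcharge, as already noted in~\cite[Example~2]{mlh}. When the surcharge is positive, vehicles therefore bypass only out of a strictly more expensive lane, and the two lanes cannot each be more expensive than the other. Hence at most one class bypasses, and its flow is determined by an increasing quadratic. Comparing the incentives of two classes and using a single crossing of two cost curves are both familiar devices, and the latter appears in~\cite{mlh}. Our contribution is to use the surcharge to remove one of the two unknowns at the outset. After that, no auxiliary game, derivative, or external theorem is needed. The argument also shows that the first of the two conditions in~\cite{mlh} is redundant.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:eq} proves existence and the uniqueness theorem. Section~\ref{sec:all}, which is not needed for that theorem, gives the exact condition for uniqueness at every demand when both surcharge coefficients are positive. Section~\ref{sec:conclusion} concludes.

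\section{The Model}\label{sec:model}

We use the model and notation of~\cite{mlh}. The exits are indexed by $I=\{1,2\}$, and $j$ always denotes the exit other than $i$. A fraction $f_i\ge 0$ of the vehicles is bound for exit $i$, where $f_1+f_2=1$. This fraction splits into a \emph{steadfast} flow $x_i^s$, which travels in the lane of exit $i$, and a \emph{bypassing} flow $x_i^b$, which travels in the lane of exit $j$ until it reaches the diverge. The vector $\mathbf{x}=(x_1^s,x_1^b,x_2^s,x_2^b)$ is \emph{feasible} if it is nonnegative and $x_i^s+x_i^b=f_i$ for both $i$. The costs of the two options are
\begin{align}
J_i^s(\mathbf{x})&=C_i^t\,(x_i^s+x_j^b)+C_i^c\,x_i^b\,(x_i^s+x_j^b),\label{eq:Js}\\
J_i^b(\mathbf{x})&=C_j^t\,(x_j^s+\gamma_i x_i^b)+C_j^c\,x_j^b\,(x_j^s+x_i^b),\label{eq:Jb}
\end{align}
where $C_i^t>0$ measures the cost of traversing a lane, $C_i^c>0$ measures the disruption caused by vehicles cutting in, and $\gamma_i\ge1$ weights the bypassing flow. A diverge is a pair $G=(F,\mathbf{C})$, with demands $F=(f_1,f_2)$ and coefficients $\mathbf{C}=(C_i^t,C_i^c,\gamma_i:i\in I)$.

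\begin{definition}
A feasible $\mathbf{x}$ is a \emph{Wardrop equilibrium} of $G$ if, for both $i\in I$,
\begin{equation}\label{eq:wardrop}
x_i^s>0\ \Longrightarrow\ J_i^s(\mathbf{x})\le J_i^b(\mathbf{x}),
\qquad\quad
x_i^b>0\ \Longrightarrow\ J_i^b(\mathbf{x})\le J_i^s(\mathbf{x}).
\end{equation}
\end{definition}

\noindent These are the inequalities $x_i^s(J_i^s-J_i^b)\le0$ and $x_i^b(J_i^b-J_i^s)\le0$ of~\cite{mlh}, written as implications.

We need two identities. First, comparing~\eqref{eq:Jb} with~\eqref{eq:Js} for exit $j$ gives
\begin{equation}\label{eq:surcharge}
J_i^b=J_j^s+(\gamma_i-1)\,C_j^t\,x_i^b .
\end{equation}
Second, if $\mathbf{x}$ is feasible with $x_j^b=0$ and $x_i^b=u$, then $J_i^b-J_i^s=q_i(u)$, where
\begin{equation}\label{eq:q}
\begin{aligned}
q_i(u)&:=C_j^t(f_j+\gamma_i u)-(C_i^t+C_i^c u)(f_i-u)\\
&\phantom{:}=C_i^c u^2+m_i u+C_j^t f_j-C_i^t f_i,
\qquad m_i:=C_i^t+\gamma_i C_j^t-C_i^c f_i .
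\end{aligned}
\end{equation}

\section{Equilibrium Properties}\label{sec:eq}

All hypotheses below are symmetric in the two exits. We may therefore number the exits so that $C_1^t f_1\ge C_2^t f_2$, that is,
\begin{equation}\label{eq:label}
q_1(0)\le 0\le q_2(0).
\end{equation}

\subsection{Equilibrium Existence}

In~\cite{mlh}, existence is deduced from~\cite{braess}. It can also be read off from the two identities.

\begin{proposition}\label{prop:exist}
For every diverge $G$, the quadratic $q_1$ has a root in $[0,f_1]$, and each such root $u$ gives a Wardrop equilibrium $\mathbf{x}=(f_1-u,\,u,\,f_2,\,0)$.
\end{proposition}

\begin{proof}
A root exists because $q_1(0)\le0<C_2^t(f_2+\gamma_1f_1)=q_1(f_1)$. At the corresponding $\mathbf{x}$, identities~\eqref{eq:surcharge} and~\eqref{eq:q} give $J_2^b=J_1^s=J_1^b\ge J_2^s$. Since $x_2^b=0$, all the conditions~\eqref{eq:wardrop} hold.
\end{proof}

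\subsection{Equilibrium Uniqueness}

The theorem of~\cite{mlh} asserts uniqueness when, for both $i\in I$,
\begin{align}
C_i^t&\ge C_i^c,\label{eq:old1}\\
(\gamma_i-1)\,C_j^t&\ge C_i^c.\label{eq:old2}
\end{align}
It is contained in the following statement.

\begin{theorem}\label{thm:main}
If $\gamma_i>1$ and $m_i\ge0$ for both $i\in I$, then $G$ has exactly one Wardrop equilibrium. In particular, this is so whenever~\eqref{eq:old2} holds for both $i$, with or without~\eqref{eq:old1}.
\end{theorem}

\begin{proof}
Condition~\eqref{eq:old2} gives $\gamma_i>1$ and $\gamma_iC_j^t>C_i^c\ge C_i^cf_i$, hence $m_i>0$. So it suffices to prove the first assertion. An equilibrium exists by Proposition~\ref{prop:exist}. Since $m_i\ge0$, each $q_i$ is strictly increasing on $[0,\infty)$.

\smallskip
\emph{Step 1: at most one class bypasses.} If $x_i^b>0$ at an equilibrium, then~\eqref{eq:wardrop} and~\eqref{eq:surcharge} give $J_i^s\ge J_i^b>J_j^s$. This cannot hold for both $i=1$ and $i=2$.

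\smallskip
\emph{Step 2: class 2 does not bypass.} If $x_2^b>0$ at an equilibrium, then $x_1^b=0$ by Step~1. Hence $J_2^b-J_2^s=q_2(x_2^b)>q_2(0)\ge0$, which contradicts~\eqref{eq:wardrop}.

\smallskip
\emph{Step 3: the flow $x_1^b$ is determined.} By Step~2, two distinct equilibria must have different values $u<v$ of $x_1^b$. The first has $x_1^s=f_1-u>0$, so $q_1(u)\ge0$ by~\eqref{eq:wardrop}. The second has $x_1^b=v>0$, so $q_1(v)\le0$. This contradicts $q_1(u)<q_1(v)$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, the equilibrium is the one in Proposition~\ref{prop:exist}. With the numbering~\eqref{eq:label}, it is given by
\begin{equation}\label{eq:formula}
x_1^b=\frac{\sqrt{m_1^2+4C_1^c\,(C_1^tf_1-C_2^tf_2)}-m_1}{2C_1^c},
\qquad x_2^b=0 .
\end{equation}
\end{remark}

\begin{remark}
Some assumption on the $\gamma_i$ is needed. Suppose that $\gamma_1=\gamma_2=1$, $f_1=f_2=\frac12$, $C_1^t=C_2^t$, and $C_1^c=C_2^c$. Then all four costs are equal at every feasible flow with $x_1^b=x_2^b$, so there is a continuum of equilibria.
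\end{remark}

\section{Uniqueness for All Demands}\label{sec:all}

A calibrated vector $\mathbf{C}$ is meant to be used over a range of demands. When $\gamma_1,\gamma_2>1$, the same three steps show exactly when its prediction is always unique. Only one demand has to be checked, namely the balanced demand $F^*$ defined by $f_i^*=C_j^t/(C_1^t+C_2^t)$, at which $q_1(0)=q_2(0)=0$.

\begin{theorem}\label{thm:all}
Suppose that $\gamma_1,\gamma_2>1$. The diverge $(F,\mathbf{C})$ has a unique Wardrop equilibrium for every $F$ if and only if
\begin{equation}\label{eq:sharp}
C_i^c\,C_j^t\le (C_1^t+C_2^t)\,(C_i^t+\gamma_iC_j^t)\qquad\text{for both } i\in I .
\end{equation}
\end{theorem}

\begin{proof}
Condition~\eqref{eq:sharp} says that $m_1,m_2\ge0$ at $F^*$.

Assume that it holds. At $F^*$, Theorem~\ref{thm:main} applies. For any other $F$, the numbering~\eqref{eq:label} gives $f_2<f_2^*$, so $m_2>0$ and $q_1(0)<0$. Steps~1 and~2 do not use the sign of $m_1$, so every equilibrium has $x_2^b=0$. Since $q_1(0)<0$ and $C_1^c>0$, the quadratic $q_1$ has exactly one positive root $r$, and it is negative on $[0,r)$ and positive on $(r,\infty)$. As in Step~3, two distinct equilibria would give $0\le u<v$ with $q_1(u)\ge0\ge q_1(v)$. This forces $v\le r\le u$, a contradiction. Existence follows from Proposition~\ref{prop:exist}.

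Conversely, assume that $m_i<0$ at $F^*$ for some $i$. Both numberings satisfy~\eqref{eq:label} at $F^*$, so we may take $i=1$. Then $q_1(u)=u\,(C_1^cu+m_1)$ has the two roots
\[
0\qquad\text{and}\qquad -\frac{m_1}{C_1^c}=f_1^*-\frac{C_1^t+\gamma_1C_2^t}{C_1^c}\in(0,f_1^*).
\]
By Proposition~\ref{prop:exist}, each of them gives an equilibrium.
\end{proof}

\begin{example}
The calibration in~\cite{mlh} gave $C_i^t=C_i^c=1$ and $\gamma_i=2.7$. For these values, \eqref{eq:formula} shows that nobody bypasses toward exit 1 when $f_1\le\frac12$, in agreement with the simulations reported there. Now keep $C_i^t$ and $\gamma_i$ fixed, and let $C_1^c=C_2^c=c$ vary. Conditions~\eqref{eq:old1} and~\eqref{eq:old2} cover $c\le1$. By Theorem~\ref{thm:all}, the equilibrium is unique for every demand exactly when $c\le7.4$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

When $\gamma_1,\gamma_2>1$, equilibrium bypassing in the model of Mehr, Li, and Horowitz occurs in at most one direction. This reduces their uniqueness theorem to the monotonicity of a quadratic. It also removes one of their two conditions and yields the exact condition~\eqref{eq:sharp} for uniqueness at all demands. The reduction uses the fact that every vehicle chooses its own lane. We have not treated the mixed autonomy setting of~\cite{mlh}, where a central authority can force bypassing in the opposite direction.

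\end{document}
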